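\documentclass{amsart}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{oldthm}{Theorem}
\renewcommand{\theoldthm}{\Alph{oldthm}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\numberwithin{equation}{section}

\title[One Resource for Many Dispersal Rates]{Optimizing One Resource for Many Dispersal Rates in a Logistic Diffusion Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how well a single resource can serve a whole range of dispersal rates \(\mu\) in the logistic diffusion model. The habitat is the unit cube with Neumann conditions, and resources take values in \([0,1]\) and have mean \(m_0\). The advantage of a resource is the excess of the equilibrium population over \(m_0\). In one dimension, we prove that the integral of the advantage against \(d\mu/\mu\) lies between \(8/9\) and \(8\) times the entropy of the resource, however the resource is arranged. This limits any extension of a theorem of Heo and Lee, in which the optimal control for small \(m_0\) does not depend on \(\mu\): on an interval, as \(m_0\to0\), one resource can be asymptotically optimal for all \(\mu\ge m_0^s\) if and only if \(s\le2\). For fixed \(m_0\) and in every dimension \(d\), we find the order of the largest fraction of the optimal advantage that one resource secures for all \(\mu\ge e^{-N}\), as \(N\to\infty\). It is \(1/N\) if \(d\le3\), \((\log\log N)/N\) if \(d=4\), and \((\log N)/N\) if \(d\ge5\).
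\end{abstract}
\maketitle

\section{Introduction}

\noindent\textit{1.1.\ Problem Statement}
\smallskip

Let \(\Omega=(0,1)^d\). A species with dispersal rate \(\mu>0\) and resource \(m\) has an equilibrium density \(\theta=\theta_{m,\mu}\) governed by
\begin{equation}\label{main}
\begin{cases}
\mu\Delta\theta+\theta(m-\theta)=0 & \text{in }\Omega,\\
\partial\theta/\partial\nu=0 & \text{on }\partial\Omega.
\end{cases}
\end{equation}
For \(m_0\in(0,1)\), the admissible resources form the class
\[
\mathcal M(\Omega):=\Big\{m\in L^\infty(\Omega):\ 0\le m\le1,\ \int_\Omega m=m_0\Big\}.
\]
For such \(m\), problem \eqref{main} has exactly one positive solution \cite{CC91}. We extend \(m\) and \(\theta\) to periodic functions on \(\mathbb R^d\) by even reflection. Then \(\theta\in W^{2,p}_{\rm loc}(\mathbb R^d)\) for all \(p<\infty\), and \(0<\theta\le1\). Throughout, \(u:=\log\theta\), so that
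\begin{equation}\label{logeq}
\theta-m=\mu\Delta u+\mu|\nabla u|^2 .
\end{equation}
The \emph{advantage} of \(m\) and the optimal advantage are
\begin{equation}\label{adv}
A_\mu(m):=\int_\Omega\theta_{m,\mu}-m_0=\mu\int_\Omega|\nabla u|^2,
\qquad A^*_\mu:=\sup_{m\in\mathcal M(\Omega)}A_\mu(m).
\end{equation}
The identity in \eqref{adv} is due to Lou \cite{L06}. Optimal controls exist and are bang-bang \cite{MNP21}. The following bound was established by Bai, He and Li \cite{BHL16}.

\begin{oldthm}\label{three}
If \(d=1\), then \(A_\mu^*\le2m_0\) for all \(\mu>0\).
\end{oldthm}

In higher dimensions the ratio of population to resource is unbounded \cite{HK21,IK21}. In one dimension, Mazari, Nadin and Privat \cite{MNP20} showed that a block at an endpoint is optimal for large \(\mu\). Heo and Lee \cite{HL25} reached the same conclusion for small resources. They decompose a resource into blocks and study the advantage function \(H(l,b)=lA_{1/l^2}(\chi_{(0,b/l)})\) of one block.

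\begin{oldthm}\label{HL}
Let \(d=1\) and \(\mu>0\). There is \(m_1(\mu)>0\) such that, for \(m_0<m_1(\mu)\), the optimal controls are \(\chi_{(0,m_0)}\) and \(\chi_{(1-m_0,1)}\).
\end{oldthm}

The control in Theorem \ref{HL} does not depend on \(\mu\), so it can be chosen without knowing the dispersal rate precisely. We ask how far this feature extends if we allow any resource and require only approximate optimality. To this end, we define the \emph{efficiency}
\begin{equation}\label{eff}
R(m_0,\mu_0):=\sup_{m\in\mathcal M(\Omega)}\ \inf_{\mu\ge\mu_0}\ \frac{A_\mu(m)}{A^*_\mu}.
\end{equation}
The closest earlier information on \eqref{eff} is qualitative. The first statement below is from \cite{L06}, and the second is due to Mazari and Ruiz-Balet \cite{MR21}.

\begin{oldthm}\label{qual}
For each fixed \(m\in\mathcal M(\Omega)\), \(A_\mu(m)\to0\) as \(\mu\to0\). On the other hand, \(\liminf_{\mu\to0}A^*_\mu>0\).
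\end{oldthm}

Thus every fixed resource eventually becomes inefficient. However, the convergence is not uniform in \(m\), and \(\mu\mapsto A_\mu(m)\) may have several local maxima \cite{LL12}. Theorem \ref{qual} gives no bound on the number of scales that one resource can serve. The finer results of \cite{MNP21,N21} on fragmentation concern resources that change with \(\mu\).

\smallskip
\noindent\textit{1.2.\ Main Results}
\smallskip

Our first result says that, in one dimension, the advantage summed over all dispersal rates is determined up to a bounded factor by the entropy
\[
\Ent(m):=\int_\Omega m\log\frac m{m_0}.
\]

\begin{theorem}[Total advantage]\label{entropy}
Let \(d=1\). For every \(m\in\mathcal M(\Omega)\),
\[
\frac89\Ent(m)\le\int_0^\infty A_\mu(m)\,\frac{d\mu}\mu\le8\Ent(m).
\]
\end{theorem}

We have \(\Ent(m)\le m_0\log(1/m_0)\), with equality for every bang-bang resource. So all bang-bang resources with mean \(m_0\) have comparable total advantage, and fragmentation mainly moves advantage from some dispersal rates to others.

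The proof of Theorem \ref{HL} uses a series that is shown to converge when \(m_0/\mu\) is small. The next theorem shows that the block stays asymptotically optimal down to \(\mu=m_0^s\) for every \(s<2\), and that no resource can go beyond the exponent \(2\).

\begin{theorem}[Efficiency of small resources]\label{small}
Let \(d=1\) and \(s>0\). Then
\[
\frac1{1+(s-2)_+}\le\liminf_{m_0\to0}R(m_0,m_0^s)\le\limsup_{m_0\to0}R(m_0,m_0^s)\le\frac1{1+\frac19(s-2)_+}.
\]
In particular, \(R(m_0,m_0^s)\to1\) if and only if \(s\le2\). If \(s<2\), then \(A_\mu(\chi_{(0,m_0)})/A^*_\mu\to1\) as \(m_0\to0\), uniformly for \(\mu\ge m_0^s\).
\end{theorem}

We do not claim that the constants \(8/9\), \(8\) and \(1/9\) are optimal. Finally, for fixed \(m_0\), we determine the order of the efficiency in every dimension. Set
\[
\Lambda_d(N):=
\begin{cases}
1 & \text{if } d\le3,\\
\log\log N & \text{if } d=4,\\
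\log N & \text{if } d\ge5.
\end{cases}
\]

\begin{theorem}[Efficiency in every dimension]\label{dim}
Fix \(d\ge1\) and \(m_0\in(0,1)\). For all sufficiently large integers \(N\),
\[
R(m_0,e^{-N})\asymp\frac{\Lambda_d(N)}N
\qquad\text{and}\qquad
\sup_{m\in\mathcal M(\Omega)}\int_{e^{-N}}^\infty A_\mu(m)\,\frac{d\mu}\mu\asymp\Lambda_d(N),
\]
with constants depending only on \(d\) and \(m_0\). Both orders are attained by bang-bang resources. In particular, the total advantage \(\int_0^\infty A_\mu(m)\,d\mu/\mu\) is bounded on \(\mathcal M(\Omega)\) if and only if \(d\le3\).
\end{theorem}

The upper bounds come from comparing \eqref{main} with variational problems whose Dirichlet energy can be integrated in \(\mu\). We use a Liouville-type problem in Section 2 and a family of obstacle problems in Section 4. The integration itself is the standard differentiation of an optimal value with respect to a parameter, and Lemma \ref{exact} is an analogue of de Bruijn's identity between entropy and Fisher information. The dimension \(4\) enters through the equation \(\Delta\theta=\theta^2\), for which it is known to be critical \cite{BV80}. The examples are constructed in Sections 3 and 5.

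\section{Total Advantage in One Dimension}

In this section and the next, \(d=1\). We start from the gradient bound that underlies Theorem \ref{three}; see \cite{BHL16} and the proof of \cite[Lemma 3]{HL25}.

\begin{lemma}\label{grad}
We have \(\mu(\theta')^2\le\frac23\big(\theta^3-(\min\theta)^3\big)\). In particular, \(\mu(u')^2\le\frac23\theta\), and \(r:=\sqrt{6\mu/\theta}\) is \(1\)-Lipschitz.
\end{lemma}

\begin{proof}
If \(\theta'(x)>0\), multiply \(\mu\theta''\le\theta^2\) by \(2\theta'\) and integrate from the nearest zero of \(\theta'\) to the left of \(x\). The case \(\theta'(x)<0\) is symmetric. Finally, \((r')^2=\frac32\mu(\theta')^2/\theta^3\).
\end{proof}

Now consider the auxiliary problem
\[
\Phi(\mu):=\max_{w\in H^1(\Omega)}\int_\Omega\Big(mw-e^w-\frac\mu2(w')^2\Big).
\]
With \(\bar w=\int_\Omega w\), the functional is at most
\begin{equation}\label{coercive}
m_0\bar w-e^{\bar w}+m_0\|w'\|_{L^2}-\frac\mu2\|w'\|_{L^2}^2 .
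\end{equation}
It is also strictly concave. Hence it has a unique maximizer \(w=w_\mu\), and
\begin{equation}\label{liouville}
\mu w''=e^w-m,\qquad w'(0)=w'(1)=0.
\end{equation}
We write \(B_\mu(m):=\mu\int_\Omega(w_\mu')^2\).

\begin{lemma}\label{exact}
For every \(m\in\mathcal M(\Omega)\), \(\displaystyle\int_0^\infty B_\mu(m)\,\frac{d\mu}\mu=2\Ent(m)\).
\end{lemma}

\begin{proof}
The function \(\Phi\) is a supremum of nonincreasing affine functions of \(\mu\). It is therefore convex, and \(-B_\mu(m)/(2\mu)\) is a subgradient at \(\mu\). So the integral equals \(2(\Phi(0+)-\Phi(\infty))\).

By \eqref{coercive} and the competitor \(w=\log m_0\), we get \(\Phi(\infty)=m_0\log m_0-m_0\). Moreover,
\[
\Phi(0+)=\sup_{w\in H^1(\Omega)}\int_\Omega(mw-e^w)=\int_\Omega(m\log m-m).
\]
Here the upper bound holds pointwise. For the lower bound, approximate \(\log(m+\varepsilon)\) boundedly by smooth functions and let \(\varepsilon\to0\).
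\end{proof}

The next lemma compares the two problems at each dispersal rate. Its second estimate loses nothing when the advantage reaches the bound of Theorem \ref{three}. This is what will give the exact exponent in Theorem \ref{small}.

\begin{lemma}\label{compare}
Let \(A=A_\mu(m)\) and \(B=B_\mu(m)\). Then
\begin{equation}\label{comp1}
\tfrac14A\le B\le\tfrac94A
\end{equation}
and
\begin{equation}\label{comp2}
2m_0-B\le(1+\log3)(2m_0-A).
\end{equation}
\end{lemma}

\begin{proof}
Put \(\sigma:=\mu(u')^2/\theta\in[0,\frac23]\) and \(y:=u-w\). By \eqref{logeq} and \eqref{liouville},
\begin{equation}\label{yeq}
\mu y''=\theta(1-\sigma-e^{-y}),\qquad y'(0)=y'(1)=0 .
\end{equation}
We claim that
\begin{equation}\label{elem}
y(e^{-y}-1+\sigma)\le\sigma/4\qquad\text{for all } y\in\mathbb R,\ \sigma\in[0,\tfrac23].
\end{equation}
Both sides are affine in \(\sigma\), and the case \(\sigma=0\) is clear. For \(\sigma=\frac23\) we need \(y(e^{-y}-\frac13)\le\frac16\). This is trivial for \(y\le0\). For \(y>0\) it follows from
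\[
(1+2y)e^y-6y\ge1-3y+\tfrac52y^2>0.
\]
Multiplying \eqref{yeq} by \(-y\) and using \eqref{elem}, we get
\[
\mu\int_\Omega(u'-w')^2\le\frac14\int_\Omega\theta\sigma=\frac\mu4\int_\Omega(u')^2 .
\]
The triangle inequality in \(L^2\) gives \eqref{comp1}.

Next, \eqref{yeq} shows that \(y''<0\) where \(y<0\), and \(y''>0\) where \(y>\log3\). By the maximum principle, \(0\le y\le\log3\). Set
\[
z:=\log3-y\in[0,\log3],\qquad f:=\theta(\tfrac23-\sigma)\ge0.
\]
Then \(\mu u''=\frac\theta3+f-m\) and \(\mu w''=\frac\theta3e^z-m\). Integrating the difference of these equations, we get
\[
\int_\Omega\frac\theta3(e^z-1)=\int_\Omega f=\frac23(m_0+A)-A=\frac{2m_0-A}3 .
\]
Since \(z\coth(z/2)\) is increasing, \(z(e^z+1)\le2\log3\,(e^z-1)\) on \([0,\log3]\). As \(z'=w'-u'\), we obtain
\[
A-B=\mu\int_\Omega z(u''+w'')\le\int_\Omega\Big(zf+\frac\theta3z(e^z+1)\Big)\le3\log3\int_\Omega f .
\]
This is \eqref{comp2}.
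\end{proof}

\begin{proof}[Proof of Theorem \ref{entropy}]
By \eqref{comp1}, \(\frac49B_\mu(m)\le A_\mu(m)\le4B_\mu(m)\). Integrate and apply Lemma \ref{exact}.
\end{proof}

\section{Efficiency of Small Resources}

In this section, we prove Theorem \ref{small}. We first show that an isolated cluster of mass \(b\) earns an advantage close to \(2b\) over a range of dispersal rates. Recall that \(m\) and \(u\) are extended to \(\mathbb R\).

\begin{lemma}\label{cluster}
Let \(I\subset\mathbb R\) be a bounded interval with \(b:=\int_Im>0\), and let \(J\) be its \(l\)-neighborhood. Then
\[
\mu\int_J(u')^2\ge2b\Big(1-\frac{b|I|}\mu-\frac{14\mu}{bl}\Big)-\int_{J\setminus I}m .
\]
\end{lemma}

\begin{proof}
Let \(r_0:=\min_{\bar I}r\) and \(z:=4\mu/r_0\). By Lemma \ref{grad}, \(\theta\le6\mu/r_0^2\) and \(|u'|\le2/r_0\) on \(\bar I\). Integrating \(m\le\theta-\mu u''\) over \(I\) gives \(b\le z+3|I|z^2/(8\mu)\). Whether or not \(z\le b\), it follows that
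\[
z\ge b-\frac{3|I|b^2}{8\mu}.
\]
Let \(J'\) be the \(l/2\)-neighborhood of \(I\). As \(r\) is \(1\)-Lipschitz,
\[
\int_{J'}\theta\ge2\int_0^{l/2}\frac{6\mu}{(r_0+t)^2}\,dt\ge3z-\frac{24\mu}l .
\]
Put \(\zeta:=\big(1-4\dist(x,J')^2/l^2\big)_+\). On \(J\setminus J'\) we have \(|u'\zeta'|\le(1-\zeta)(u')^2+4/l^2\). Testing \eqref{logeq} with \(\zeta\), we get
\[
\int_{J'}\theta-\int_Jm\le\mu\int_J\big((u')^2\zeta-u'\zeta'\big)\le\mu\int_J(u')^2+\frac{4\mu}l .
\]
The three displayed inequalities prove the lemma.
\end{proof}

\begin{corollary}\label{saturate}
Fix \(\varepsilon\in(0,1)\). As \(m_0\to0\), \(A^*_\mu=(2-o(1))m_0\) uniformly for \(\mu\le m_0^{1+\varepsilon}\).
\end{corollary}

\begin{proof}
Choose \(k\in\mathbb N\) with \(m_0^{1+\varepsilon}\le k^2\mu\le4m_0^{1+\varepsilon}\). Cut \(\Omega\) into \(k\) equal cells, and put a block of length \(m_0/k\) at the center of each. In each cell, the relative errors in Lemma \ref{cluster} are \(O(m_0^{1-\varepsilon})\) and \(O(m_0^\varepsilon)\). The upper bound is Theorem \ref{three}.
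\end{proof}

For larger \(\mu\), every resource concentrated near an endpoint is almost optimal.

\begin{lemma}\label{endpoint}
For every \(\varepsilon>0\) there is \(\varepsilon'>0\), independent of \(m_0\) and \(\mu\), with the following property. If \(m\in\mathcal M(\Omega)\) vanishes on \((\delta,1)\) and \(\delta(1+m_0/\mu)\le\varepsilon'\), then \(A_\mu(m)\ge(1-\varepsilon)A^*_\mu\).
\end{lemma}

\begin{proof}
Divide \(m\) and \(\theta\) by \(\mu\). Then the dispersal rate is \(1\) and the total resource is \(\lambda:=m_0/\mu\). We will not use any upper bound on \(m\).

Let \(\Theta''=\Theta^2\), \(\Theta(0)=1\), \(\Theta'(0)=0\). This solution blows up at some \(X<\infty\), and we set \(\Theta^{-2}=0\) on \([X,\infty)\). The function \(W:=\Theta'/\Theta\) satisfies
\[
W^2=\tfrac23(\Theta-\Theta^{-2}),\qquad 2W'=W^2+2\Theta^{-2},
\]
so it increases from \(0\) to \(\infty\) on \([0,X)\). Define \(x_\lambda\) by \(x_\lambda W(x_\lambda)=\lambda\), and put
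\begin{equation}\label{h}
h(\lambda):=x_\lambda\int_0^{x_\lambda}W^2=2\lambda-2x_\lambda\int_0^{x_\lambda}\Theta^{-2}.
\end{equation}
The function \(h\) is continuous, positive and increasing. Moreover, \(h(\lambda)\sim\lambda^2/3\) as \(\lambda\to0\), and \(h(\lambda)\sim2\lambda\) as \(\lambda\to\infty\). Hence \(h(t\lambda)/h(\lambda)\to1\) as \(t\to1\), uniformly in \(\lambda\).

First, we show that every resource of mass \(\lambda\) has advantage \(A\le h(\lambda)\). Let \(\min\theta=\theta(x_0)=\xi^2\) with \(x_0\in[0,1]\), and write \(\theta=\xi^2\Theta(\xi g)\) with \(g\ge0\). By Lemma \ref{grad}, \(|g'|\le1\) where \(g>0\). Thus \(g(x)\le|x-x_0|\) and \(|u'|\le\xi W(\xi g)\). Note that \(\int_0^1\phi(|x-x_0|)\,dx\le\int_0^1\phi\) for nondecreasing \(\phi\). If \(\xi\le x_\lambda\), this gives
\[
A\le\xi\int_0^\xi W^2\le h(\lambda).
\]
If \(\xi>x_\lambda\), we integrate \(3(u')^2\le2\theta-2\xi^6\theta^{-2}\) and use \(\int_\Omega\theta=\lambda+A\) to get
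\[
A\le2\lambda-2\xi^2\int_\Omega\Theta(\xi g)^{-2}\le2\lambda-2\xi\int_0^\xi\Theta^{-2}\le h(\lambda).
\]

Now suppose that \(m=0\) on \((\delta,1)\). With \(r_0:=\min r\), Lemma \ref{grad} gives
\[
3\lambda\ge\int_\Omega\theta\ge\int_0^1\frac{6\,dt}{(r_0+t)^2}=\frac6{r_0(r_0+1)} .
\]
Therefore \(\max\theta=6/r_0^2\le6\lambda(1+\lambda)\). Integrating \eqref{logeq} over \((0,\delta)\), we get
\[
-u'(\delta)\ge\lambda-6\delta\lambda(1+\lambda).
\]
On \([\delta,1]\) we have \(\theta(x)=\xi^2\Theta(\xi(1-x))\), where now \(\xi^2=\theta(1)\). With \(y:=\xi(1-\delta)\), we have \(yW(y)=-(1-\delta)u'(\delta)\). So, if \(\varepsilon'<1/7\),
\[
A\ge\xi\int_0^yW^2\ge h\big(yW(y)\big)\ge h\big((1-7\varepsilon')\lambda\big).
\]
This is at least \((1-\varepsilon)h(\lambda)\) when \(\varepsilon'\) is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{small}]
The statement about \(\chi_{(0,m_0)}\) follows from Lemma \ref{endpoint} with \(\delta=m_0\).

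\smallskip
\emph{Upper bound.} We may assume \(s>2\). Let \(0<\rho<\limsup R(m_0,m_0^s)\) and \(\varepsilon\in(0,1)\). By Corollary \ref{saturate}, there are \(m_0\) and \(m\in\mathcal M(\Omega)\) such that \(A_\mu(m)\ge2\rho m_0\) for all \(\mu\in[m_0^s,m_0^{1+\varepsilon}]\). On this range, Lemma \ref{compare} gives
\[
B_\mu(m)\ge2m_0\max\big\{\rho/4,\ 1-(1+\log3)(1-\rho)\big\}.
\]
Since \(\Ent(m)\le m_0\log(1/m_0)\), Lemma \ref{exact} shows that the maximum is at most \(1/(s-1-\varepsilon)\). Letting \(\varepsilon\to0\), we obtain
\[
\rho\le\frac4{s-1},\qquad1-\rho\ge\frac{s-2}{(1+\log3)(s-1)} .
\]
As \(4(1+\log3)<9\), it follows that \((1-\rho)/\rho\ge(s-2)/9\), as desired.

\smallskip
\emph{Lower bound.} Write \(\mu=m_0^{1+\tau}\). We divide the resource into \(n\) equal parts. Each part will be useful for a set of exponents \(\tau\ge0\) of length about \(1\), and we spread these sets evenly over \([0,s-1]\).

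Fix \(T>\max\{1,s-1\}\), an integer \(n>T\), and \(\eta>0\) such that
\[
(3n+3)\eta\le T/n,\qquad s-1\le T-\eta.
\]
For \(j=1,\dots,n\), let \(t_j:=jT/n\) and
\[
(a_j,g_j):=
\begin{cases}
(t_j,\ T-1) & \text{if } t_j<1,\\
(3j\eta,\ t_j-1) & \text{if } t_j\ge1.
\end{cases}
\]
The numbers \(a_j\) lie in \([3\eta,1)\) and are at least \(3\eta\) apart. For small \(m_0\), the intervals \(I_j:=(m_0^{a_j},2m_0^{a_j})\) are therefore disjoint subsets of \(\Omega\). Cut \(I_j\) into \(N_j:=\lceil m_0^{-g_j/2}\rceil\) equal cells, and put a block of length \(m_0/(nN_j)\) at the center of each. Let \(m\in\mathcal M(\Omega)\) be the characteristic function of the union of all blocks.

If \(\tau\le\eta\), then \(A_\mu(m)/A^*_\mu\to1\) uniformly, by Lemma \ref{endpoint} with \(\delta=2m_0^{3\eta}\). So let \(\eta\le\tau\le s-1\). We call \(j\)
\[
\text{\emph{near} if }\ \tau\le a_j-\eta,\qquad
\text{\emph{resolved} if }\ a_j+g_j+\eta\le\tau\le1+g_j-\eta .
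\]

We claim that at least \(n/T-3\) indices are near or resolved. There are at least that many integers \(i\) with
\[
\tau+T/n\le iT/n\le\tau+1-T/n .
\]
They lie in \([1,2n)\) and are distinct modulo \(n\). If \(i\le n\) and \(t_i<1\), then \(i\) is near. If \(i\le n\) and \(t_i\ge1\), then \(1+g_i=t_i\) and \(a_i+\eta\le T/n\), so \(i\) is resolved. If \(i>n\), then \(j=i-n\) satisfies \(t_j<1\), \(a_j+g_j=iT/n-1\) and \(1+g_j=T\), so \(j\) is resolved. This proves the claim.

For a resolved \(j\), apply Lemma \ref{cluster} to each block of \(I_j\), with \(J\) its cell. The relative errors are \(O(m_0^{1+g_j-\tau})\) and \(O(m_0^{\tau-a_j-g_j})\). Both are \(O(m_0^\eta)\), so
\[
\mu\int_{I_j}(u')^2\ge(2-o(1))\frac{m_0}n .
\]
If there are \(k\ge1\) near indices, apply Lemma \ref{cluster} to
\[
I=\{|x|<2m_0^{\tau+\eta}\},\qquad J=\{|x|<m_0^{\tau-\eta}\}.
\]
The relative errors are again \(O(m_0^\eta)\). The interval \(I\) contains every near \(I_j\), and \(J\) meets no resolved \(I_j\). The set \(J\setminus I\) meets \(I_j\) only if \(|a_j-\tau|<\eta\), which holds for at most one \(j\). By symmetry,
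\[
\mu\int_{J\cap\Omega}(u')^2\ge(2k-1-o(1))\frac{m_0}n .
\]
Adding these estimates and using Theorem \ref{three}, we get \(A_\mu(m)/A^*_\mu\ge1/T-4/n\) for small \(m_0\), uniformly in \(\tau\). Finally, let \(n\to\infty\) and \(T\downarrow\max\{1,s-1\}\).
\end{proof}

\section{Total Advantage in Higher Dimensions}

In this section, we prove the upper bound on the total advantage in Theorem \ref{dim}. Lemma \ref{grad} is no longer available, so we treat each dyadic range of values of \(\theta\) separately. Adding a variable on which \(m\) does not depend leaves \(A_\mu(m)\) unchanged. Hence we may assume \(d\ge3\). For \(0<\beta\le\frac12\), set
\[
\omega_3(\beta):=\sqrt\beta,\qquad\omega_4(\beta):=\frac1{\log(1/\beta)},\qquad\omega_d(\beta):=1\quad(d\ge5).
\]
We write \(\langle f\rangle\) for the mean of a periodic function, and \(\|f\|:=\langle|f|^2\rangle^{1/2}\). The constants \(c,C\) in this section depend only on \(d\).

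The solution of \eqref{main} minimizes the usual logistic energy (see \cite{MNP21}). We minimize the same energy between two obstacles. Let \(v=v_{\mu,\beta}\) be any minimizer of
\[
e(\mu):=\min\Big\{\Big\langle\frac\mu2|\nabla v|^2-\frac m2v^2+\frac13v^3\Big\rangle:\ v\in H^1(\mathbb R^d/2\mathbb Z^d),\ \frac\beta2\le v\le8\beta\Big\}.
\]
Then \(v\) solves a variational inequality with constant obstacles and the bounded right-hand side \(v(m-v)\). By the Lewy--Stampacchia inequalities \cite[Chapter 4]{T87}, \(|\mu\Delta v|\le|v(m-v)|\), and so \(v\in W^{2,p}_{\rm loc}\) for all \(p<\infty\). Moreover, almost everywhere,
\begin{equation}\label{VI}
\begin{cases}
-\mu\Delta v\ge v(m-v) & \text{in }\{v<8\beta\},\\
-\mu\Delta v\le v(m-v) & \text{in }\{v>\beta/2\}.
\end{cases}
\end{equation}
Put \(D_{\mu,\beta}:=\mu\beta^{-2}\langle|\nabla v|^2\rangle\).

\begin{lemma}\label{budget}
We have \(\displaystyle\int_0^\infty D_{\mu,\beta}\,\frac{d\mu}\mu\le C\beta\).
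\end{lemma}

\begin{proof}
The function \(e\) is concave, and \(\frac12\langle|\nabla v|^2\rangle\) is a supergradient at \(\mu\). So the integral equals \(2\beta^{-2}(e(\infty)-e(0+))\). Since \(v\le8\beta\), and since the constant \(8\beta\) is a competitor,
\[
0\le e(\mu)+\frac{m_0}2(8\beta)^2\le\frac13(8\beta)^3 .\qedhere
\]
\end{proof}

\begin{lemma}\label{level}
Let \(d\ge3\), \(0<\beta\le\frac12\) and \(S:=\{\beta<\theta\le2\beta\}\). Then
\[
\mu\langle\chi_S|\nabla u|^2\rangle\le C\,\frac{\omega_d(\beta)}\beta\,D_{\mu,\beta}.
\]
\end{lemma}

\begin{proof}
Rescale \(x\) so that \(\mu=1\). This changes the period but not the means. Put
\[
D:=\beta^{-2}\|\nabla v\|^2,\qquad G:=\beta^{-2}\langle\chi_S|\nabla\theta|^2\rangle,\qquad L:=\beta^{-1/2}.
\]
It suffices to show that \(G\le C\omega_d(\beta)L^2D\).

\smallskip
\emph{Step 1: all dimensions.} Let \(q:=\theta/v\) and \(K:=\{v=8\beta\}\). Since \(\dv(v^2\nabla q)=v\Delta\theta-\theta\Delta v\), \eqref{VI} gives
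\begin{equation}\label{qeq}
\begin{cases}
\dv(v^2\nabla q)\ge v^3q(q-1) & \text{outside }K,\\
\dv(v^2\nabla q)\le v^3q(q-1) & \text{in }\{v>\beta/2\}.
\end{cases}
\end{equation}
On \(S\) we have \(q\le4\), and hence
\begin{equation}\label{split}
|\nabla\theta|\le8\beta|\nabla q|+4|\nabla v|\quad\text{on }S.
\end{equation}

Let \(Z:=(1-q)_+\) and \(\eta_-:=\min\{1,2v/\beta-1\}\). Testing the second inequality of \eqref{qeq} with \(Z\eta_-^2\) gives
\[
\|\eta_-\nabla Z\|^2\le C\|Z\nabla\eta_-\|^2\le CD.
\]
On \(S\cap\{q\le1\}\) we have \(\eta_-=1\). By \eqref{split}, this set contributes at most \(CD\) to \(G\).

It remains to treat \(S_+:=S\cap\{q>1\}\). The function \(Y:=(q-1)_+\) satisfies \(Y\le2L^2\) everywhere and \(Y\le3\) on \(S_+\). With \(a:=v^2/\beta^2\in[\frac14,64]\), it satisfies weakly
\begin{equation}\label{Yeq}
\dv(a\nabla Y)\ge\frac\beta8Y(1+Y)\quad\text{outside }K.
\end{equation}
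Let \(0\le\zeta\le1\) be a periodic Lipschitz function vanishing near \(K\), and put
\[
P(\zeta):=\|Y\nabla\zeta\|\,\|\nabla\zeta\|.
\]
Testing \eqref{Yeq} with \(Y\zeta^2\) gives \(\|\zeta\nabla Y\|\le C\|Y\nabla\zeta\|\). Next we test with \(\min\{Y,4\}\zeta^2\). Since \((1+Y)\min\{Y,4\}\ge Y\), we get
\begin{equation}\label{flux}
\langle\zeta^2\chi_{\{Y<4\}}|\nabla Y|^2\rangle+\beta\langle Y^2\zeta^2\rangle\le C\|\zeta\nabla Y\|\,\|\nabla\zeta\|\le CP(\zeta).
\end{equation}
Together with \eqref{split}, this yields
\begin{equation}\label{Gbound}
G\le CD+CP(\zeta)+\beta^{-2}\langle\chi_{S_+\cap\{\zeta<1\}}|\nabla\theta|^2\rangle .
\end{equation}
Take \(\eta:=\min\{1,(2-v/(2\beta))_+\}\). It vanishes where \(v\ge4\beta\). It equals \(1\) on \(S_+\), because \(v<2\beta\) there. Since \(\|\nabla\eta\|^2\le D\), we obtain
\begin{equation}\label{crude}
P(\eta)\le2L^2D,\qquad G\le CL^2D .
\end{equation}
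This proves the lemma if \(d\ge5\) or \(D=0\).

\smallskip
\emph{Step 2: estimates near \(K\).} Let \(\delta(x):=\dist(x,K)\), with \(\delta=\infty\) if \(K\) is empty. First, we have the Keller--Osserman bound
\begin{equation}\label{KO}
Y\le CL^2/\delta^2 .
\end{equation}
Indeed, let \(\rho<\delta(x)\), and let \(\varphi\) be a standard cutoff of \(B_\rho(x)\) that equals \(1\) on \(B_{\rho/2}(x)\). Testing \eqref{Yeq} with \(Y\varphi^6\) gives \(\beta\int Y^3\varphi^6\le C\rho^{-2}\int Y^2\varphi^4\). By H\"older's inequality, the mean of \(Y^3\) over \(B_{\rho/2}(x)\) is at most \((CL^2/\rho^2)^3\). For nonnegative subsolutions of a uniformly elliptic equation in divergence form, the value at the center is bounded by a constant times the \(L^3\) mean \cite[Theorem 8.17]{GT}. This gives \eqref{KO}.

Next, let \(\rho\ge1\) and \(U_\rho:=\{v\le4\beta,\ \delta\le2\rho\}\). Since \(|v|+|\Delta v|\le C\beta\), we have \(|\nabla v|\le C\beta\). So for \(x\in U_\rho\), the ball \(B_{4\rho}(x)\) contains a ball of radius \(c\) on which \(v\le5\beta\), and another on which \(v\ge7\beta\). The Sobolev--Poincar\'e inequality with exponent \(2d/(d-2)\) is scale invariant, and it gives
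\begin{equation}\label{capacity}
\chi_{U_\rho}(x)\le C\beta^{-2}\int_{B_{4\rho}(x)}|\nabla v|^2 .
\end{equation}
In particular, \(\langle\chi_{U_\rho}\rangle\le C\rho^dD\).

Now test \(\Delta\theta\le\theta^2\) with \((2\beta-\theta)_+\varphi^2\), where \(\varphi\) is a cutoff of \(B_{8\rho}(x)\) that equals \(1\) on \(B_{4\rho}(x)\). For every \(x\) and \(\rho\le L\), we get
\[
\int_{S\cap B_{4\rho}(x)}|\nabla\theta|^2\le C\beta^3\rho^d+C\beta^2\rho^{d-2}\le C\beta^2\rho^{d-2}.
\]
Multiplying \eqref{capacity} by \(\chi_S|\nabla\theta|^2\) and using Fubini's theorem, we conclude that
\begin{equation}\label{nearK}
\beta^{-2}\langle\chi_{S\cap U_\rho}|\nabla\theta|^2\rangle\le C\rho^{d-2}D\qquad(1\le\rho\le L).
\end{equation}

Finally, let \(\zeta_\rho:=\eta\min\{1,(\delta/\rho-1)_+\}\). Then \(\zeta_\rho=1\) on \(S_+\setminus U_\rho\), and
\begin{equation}\label{cutoff}
|\nabla\zeta_\rho|\le|\nabla\eta|\chi_{\{\delta>\rho\}}+\frac\eta\rho\,\chi_{\{\rho<\delta<2\rho\}},
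\qquad\|\nabla\zeta_\rho\|^2\le C\rho^{d-2}D .
\end{equation}
By \eqref{Gbound} and \eqref{nearK},
\begin{equation}\label{Grho}
G\le C\rho^{d-2}D+CP(\zeta_\rho)\qquad(1\le\rho\le L).
\end{equation}

\smallskip
\emph{Step 3: \(d=3\).} Take \(\rho=L\). By \eqref{KO}, \(Y\le C\) where \(\delta\ge L\), so \(P(\zeta_L)\le CLD\). Then \eqref{Grho} gives \(G\le CLD\), as desired.

\smallskip
\emph{Step 4: \(d=4\).} We may assume \(D>0\). For \(j\ge0\), define
\[
t_j:=2^{-j}+\frac{\langle Y^2\eta^2\chi_{\{\delta\ge2^j\}}\rangle}{L^4D},\qquad P_j:=\frac{P(\zeta_{2^j})}{L^2D}.
\]
By \eqref{flux} and \eqref{crude}, \(t_0\le C\) and \(t_{j+1}\le2^{-j-1}+CP_j\). By \eqref{KO} and \eqref{cutoff},
\[
P(\zeta_\rho)^2\le C\rho^{-2}L^4D^2+CD\langle Y^2\eta^2\chi_{\{\rho<\delta<2\rho\}}\rangle .
\]
Hence
\begin{equation}\label{recursion}
P_j^2\le C(t_j-t_{j+1}),\qquad t_{j+1}^2\le C(t_j-t_{j+1}).
\end{equation}
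As \(t_j-t_{j+1}\le t_0\le C\), we also have \(t_j^2\le C(t_j-t_{j+1})\). Thus \(1/t_{j+1}-1/t_j\ge c\), and \(t_k\le C/k\) for \(k\ge1\).

Let \(k:=\lfloor\frac14\log_2L\rfloor\). If \(k=0\), then \eqref{crude} suffices. Otherwise some \(j\in[k,2k)\) satisfies \(t_j-t_{j+1}\le C/k^2\), and \eqref{recursion} gives \(P_j\le C/k\). Using \eqref{Grho} with \(\rho=2^j\le\sqrt L\), we get
\[
G\le CLD+\frac{CL^2D}k\le\frac{CL^2D}{\log(1/\beta)} .\qedhere
\]
\end{proof}

\begin{corollary}\label{upper}
For every \(d\ge1\), \(m\in\mathcal M(\Omega)\) and \(N\ge16\),
\[
\int_{e^{-N}}^1A_\mu(m)\,\frac{d\mu}\mu\le C\Lambda_d(N).
\]
\end{corollary}

\begin{proof}
As noted above, we may assume \(d\ge3\). Let \(n:=\lceil\log_2N\rceil\). Testing \eqref{main} with \((1/\theta-2^n)_+\) gives
\[
\mu\int_{\Omega\cap\{\theta\le2^{-n}\}}|\nabla u|^2=\int_\Omega(\theta-m)(1-2^n\theta)_+\le2^{-n}\le\frac1N .
\]
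Apply Lemmas \ref{level} and \ref{budget} with \(\beta=2^{-1},\dots,2^{-n}\). The integral in the statement is then at most \(1+C\sum_{i=1}^n\omega_d(2^{-i})\le C\Lambda_d(N)\).
\end{proof}

\section{Multiscale Resources}

In this section, we construct resources that match Corollary \ref{upper}, and we prove Theorem \ref{dim}. Constants may now depend on \(d\) and \(m_0\).

\begin{lemma}\label{contrast}
Suppose that a cube \(Q\subset\Omega\) of side \(l\) contains two cubes of side \(\kappa l\), with \(m=1\) on one and \(m=0\) on the other. Then
\[
\mu\int_Q|\nabla u|^2\ge c(d,\kappa)\,|Q|\min\{\mu/l^2,\ l^2/\mu\}.
\]
\end{lemma}

\begin{proof}
Let \(\varphi\) be the difference of two translates of a bump function, supported in the two cubes. We can arrange that \(|\varphi|\le1\), \(|\nabla\varphi|\le C/l\), \(\int\varphi=0\) and \(\int m\varphi\ge c|Q|\). By \eqref{logeq},
\[
\int_Qm\varphi=\int_Q\theta\varphi-\mu\int_Q|\nabla u|^2\varphi+\mu\int_Q\nabla u\cdot\nabla\varphi .
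\]
Put \(a:=\mu|Q|^{-1}\int_Q|\nabla u|^2\). Since \(|\nabla\theta|\le|\nabla u|\), the Poincar\'e and Cauchy--Schwarz inequalities give \(c\le Cl\sqrt{a/\mu}+a+C\sqrt{a\mu}/l\). The lemma follows.
\end{proof}

\begin{corollary}\label{star}
We have \(c\le A^*_\mu\le1\) for \(\mu\le1\), and \(A^*_\mu\le C/\mu\) for \(\mu\ge1\).
\end{corollary}

\begin{proof}
We always have \(A^*_\mu\le1\). For \(\mu\le1\), cut \(\Omega\) into cubes of side \(1/\lceil\mu^{-1/2}\rceil\), fill a slab of volume fraction \(m_0\) in each, and apply Lemma \ref{contrast}. For large \(\mu\), the bound \(|\Delta\theta|\le1/\mu\) and periodicity give \(|\nabla\theta|\le C/\mu\). Since \(\int_\Omega\theta\ge m_0\), we get \(\theta\ge m_0/2\), and \eqref{adv} gives \(A_\mu(m)\le C/\mu\).
\end{proof}

\begin{lemma}\label{construct}
For every sufficiently large integer \(N\), there is a bang-bang \(m\in\mathcal M(\Omega)\) such that
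\begin{equation}\label{goal}
A_\mu(m)\ge c\,\frac{\Lambda_d(N)}N\min\{1,1/\mu\}\qquad\text{for all }\mu\ge e^{-N}.
\end{equation}
\end{lemma}

\begin{proof}
By adding variables, it suffices to treat \(d=1,4,5\). Fix three disjoint cubes \(Q_0,Q_1,Q_2\subset\Omega\) of side \(\kappa:=\frac13\min\{m_0,1-m_0\}\). We set \(m=0\) on \(Q_0\) and \(m=1\) on \(Q_1\), and we specify \(m\) on \(Q_2\) below. On the rest of \(\Omega\), we choose \(m\in\{0,1\}\) so that \(\int_\Omega m=m_0\). Lemma \ref{contrast} with \(Q=\Omega\) gives
\begin{equation}\label{macro}
A_\mu(m)\ge c\min\{\mu,1/\mu\}.
\end{equation}

\smallskip
\emph{The case \(d=1\).} Fix \(k_0\) with \(2^{1-k_0}\le\kappa/2\). For each \(k_0\le k\le N\), take \(\lceil\kappa2^k/(2N)\rceil\) intervals of length \(2^{-k}\). The total length is at most \(\kappa\), so we can place all of them disjointly in \(Q_2\). Let \(m=1\) on their left halves, and \(m=0\) elsewhere in \(Q_2\). For \(\mu\in[4^{-k},4^{1-k}]\), Lemma \ref{contrast} applied to the intervals of length \(2^{-k}\) gives \(A_\mu(m)\ge c/N\). Together with \eqref{macro}, this proves \eqref{goal}.

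\smallskip
\emph{The cases \(d=4,5\).} We superpose sparse lattices of balls, one for each dyadic radius. The finer lattices act as a background of some height \(b\). A ball earns its advantage in the large surrounding region where it keeps the population above that background.

Let \(\gamma:=\Lambda_d(N)/(4N)\). Let \(\varepsilon_i:=2^{i-N}\) for \(0\le i\le n\), where \(n<N\) is the largest index with \(\varepsilon_n\le N^{-2/5}\). Define
\[
b_0:=N^{-1/2},\qquad\delta_i:=\frac{\gamma b_i}{\omega_d(b_i)},\qquad b_{i+1}:=b_i+\delta_i .
\]
If \(d=5\), then \(b_i\le N^{-1/2}e^{\gamma N}=N^{-1/4}\). If \(d=4\), then \(\log(1/b_{i+1})\ge(1-\gamma)\log(1/b_i)\), so \(\log(1/b_i)\ge\frac12\sqrt{\log N}\). In both cases, for large \(N\),
\begin{equation}\label{sequence}
b_{n+1}=o(1),\qquad N^{-3/2}\le\delta_i\le b_i,\qquad\delta_{i+1}\le2\delta_i .
\end{equation}
Put \(p_i:=\varepsilon_i\delta_i^{-1/d}\), so that \(p_i\le N^{-2/5+3/8}=o(1)\). Let \(E_i\) be the union of the balls of radius \(\varepsilon_i\) centered at the points of \(p_i\mathbb Z^d\). On \(Q_2\), we set \(m:=\chi_{E_0\cup\dots\cup E_n}\).

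If \(\sqrt\mu\ge\varepsilon_n/15\), then \(\mu\ge cN^{-4/5}\), and \eqref{goal} follows from \eqref{macro}. For every other \(\mu\ge e^{-N}\), there is \(i\) with
\[
\varepsilon_i/30\le\sqrt\mu\le\varepsilon_i/15 .
\]
Write \(b:=b_i\) and \(A:=A_\mu(m)\). We must show that \(A\ge c\gamma\). Since \(b\ge\gamma\), we may assume \(A\le b\).

First, we show that \(\theta\le Cb\) on a large set. Let \(Q'\) be the cube concentric with \(Q_2\) of half the side. Fix a cutoff \(0\le\varphi\le1\) that is supported in \(Q_2\) and equals \(1\) on \(Q'\). Set
\[
\zeta:=\varphi\,\min\Big\{1,\ \min_{j>i}\frac{\dist(x,E_j)}{\varepsilon_j}\Big\}.
\]
By \eqref{sequence} and \(\mu\le N^{-4/5}\le b\),
\[
\int_\Omega m\zeta^2\le C\sum_{j\le i}\delta_j\le Cb,\qquad
\mu\int_\Omega|\nabla\zeta|^2\le C\mu+C\sum_{j>i}4^{i-j}\delta_j\le Cb .
\]
Testing \eqref{logeq} with \(\zeta^2\), we get
\[
\int_\Omega\theta\zeta^2\le\int_\Omega m\zeta^2+2A+\mu\int_\Omega|\nabla\zeta|^2\le Cb .
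\]
Moreover, \(|Q'\cap\{\zeta<1\}|\le Cb_{n+1}=o(1)\). Hence there is a constant \(C_1\) such that \(|Q'\cap\{\theta>C_1b\}|\le|Q'|/8\).

Consider the cubes of side \(p_i\) that are centered at points of \(p_i\mathbb Z^d\) and contained in \(Q'\). Call such a cell good if \(\theta\le C_1b\) on at least half of it. The cells cover all but \(o(1)\) of \(Q'\), and those that are not good have total volume at most \(|Q'|/4\). So there are at least \(cp_i^{-d}\) good cells.

Next, we estimate the advantage earned in one good cell. Move its center to the origin and rescale \(x\) so that the dispersal rate is \(1\). The side of the cell becomes comparable to \(\delta_i^{-1/d}\), and \(m=1\) on \(B_{15}\supset(-2\pi,2\pi)^d\). For \(0\le t\le\frac12\), the function \(t\prod_k\cos(x_k/4)\) is a subsolution on \((-2\pi,2\pi)^d\) that vanishes on the boundary. Increasing \(t\) and using the strong maximum principle, we get \(\theta\ge\frac14\) on \(\bar B_1\).

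For \(\rho\ge1\), define
\[
\psi(\rho):=
\begin{cases}
\dfrac1{4\rho^2(1+\log\rho)} & \text{if } d=4,\\[2ex]
\dfrac18(\rho^{-3}+\rho^{-4}) & \text{if } d=5.
\end{cases}
\]
Then \(\psi(1)=\frac14\), and a direct calculation shows that \(\psi(|x|)\) satisfies \(\Delta\psi\ge\psi^2\) for \(|x|>1\). On the other hand, \(\Delta\theta\le\theta^2\) in \(\mathbb R^d\), and \(\inf\theta>0\). By the maximum principle, \(\theta(x)\ge\psi(|x|)\) for \(|x|\ge1\).

Define \(\rho\) by \(\psi(\rho)=2C_1b\). Then
\[
\rho^{d-2}\asymp\frac{\omega_d(b)}b=\frac\gamma{\delta_i},\qquad
\delta_i\rho^d\le C\gamma\rho^2\le\frac{C\gamma}b=o(1).
\]
Thus \(B_\rho\) lies in the cell and fills less than half of it. We have \(u\ge\log(C_1b)+\log2\) on \(B_\rho\), while \(u\le\log(C_1b)\) on half of the cell. By the Sobolev--Poincar\'e inequality, the integral of \(|\nabla u|^2\) over the cell is at least \(c\rho^{d-2}\).

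Returning to the original variables and summing over the good cells, we obtain
\[
A\ge c\,p_i^{-d}\mu^{d/2}\rho^{d-2}\ge c\,\delta_i\rho^{d-2}\ge c\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{dim}]
Both lower bounds follow from Lemma \ref{construct} and Corollary \ref{star}. The upper bound on the integral follows from Corollary \ref{upper} for \(\mu\le1\), and from Corollary \ref{star} for \(\mu\ge1\).

Finally, suppose that \(A_\mu(m)\ge\rho A^*_\mu\) for all \(\mu\ge e^{-N}\). By Corollaries \ref{star} and \ref{upper},
\[
c\rho N\le\int_{e^{-N}}^1A_\mu(m)\,\frac{d\mu}\mu\le C\Lambda_d(N).
\]
Hence \(R(m_0,e^{-N})\le C\Lambda_d(N)/N\). The last assertion of the theorem follows by letting \(N\to\infty\).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BHL16} X. Bai, X. He, and F. Li, \emph{An optimization problem and its application in population dynamics}, Proc. Amer. Math. Soc. \textbf{144} (2016), 2161--2170.

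\bibitem{BV80} H. Brezis and L. V\'eron, \emph{Removable singularities for some nonlinear elliptic equations}, Arch. Rational Mech. Anal. \textbf{75} (1980), 1--6.

\bibitem{CC91} R. S. Cantrell and C. Cosner, \emph{The effects of spatial heterogeneity in population dynamics}, J. Math. Biol. \textbf{29} (1991), 315--338.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic partial differential equations of second order}, 2nd ed., Springer, 1983.

\bibitem{HK21} J. Heo and Y. Kim, \emph{On the ratio of biomass to total carrying capacity in high dimensions}, J. Korean Math. Soc. \textbf{58} (2021), 1227--1237.

\bibitem{HL25} J. Heo and Y. Lee, \emph{Optimizing resource distribution in a one-dimensional logistic diffusion model}, arXiv:2511.15428 (2025).

\bibitem{IK21} J. Inoue and K. Kuto, \emph{On the unboundedness of the ratio of species and resources for the diffusive logistic equation}, Discrete Contin. Dyn. Syst. Ser. B \textbf{26} (2021), 2441--2450.

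\bibitem{LL12} S. Liang and Y. Lou, \emph{On the dependence of population size upon random dispersal rate}, Discrete Contin. Dyn. Syst. Ser. B \textbf{17} (2012), 2771--2788.

\bibitem{L06} Y. Lou, \emph{On the effects of migration and spatial heterogeneity on single and multiple species}, J. Differential Equations \textbf{223} (2006), 400--426.

\bibitem{MNP20} I. Mazari, G. Nadin, and Y. Privat, \emph{Optimal location of resources maximizing the total population size in logistic models}, J. Math. Pures Appl. \textbf{134} (2020), 1--35.

\bibitem{MNP21} I. Mazari, G. Nadin, and Y. Privat, \emph{Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate}, Comm. Partial Differential Equations \textbf{47} (2022), 797--828.

\bibitem{MR21} I. Mazari and D. Ruiz-Balet, \emph{A fragmentation phenomenon for a nonenergetic optimal control problem: optimization of the total population size in logistic diffusive models}, SIAM J. Appl. Math. \textbf{81} (2021), 153--172.

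\bibitem{N21} G. Nadin, \emph{Optimization of the \(L^1\) norm of the solution of a Fisher-KPP equation in the small diffusivity regime}, arXiv:2112.02876 (2021).

\bibitem{T87} G. M. Troianiello, \emph{Elliptic differential equations and obstacle problems}, Plenum Press, 1987.

\end{thebibliography}

\end{document}
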